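# On second order minimax estimation of the invariant density of an ergodic diffusion in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Summary.** A stationary diffusion with unit diffusion coefficient and an unknown, inward pointing trend is observed up to time $T$. We ask how much the expected uniform error of the local time estimator of its invariant density can be reduced. Consider a ball of densities analytic in a strip of half-width $\alpha$, centred at a Gaussian density. On this ball the minimax reduction, normalised by an explicit functional of the trend, is asymptotically $\kappa\sqrt{2\alpha/(T\log T)}$. The universal constant $\kappa$ is defined through the expected minimum of a smoothed three-dimensional Bessel process. On the Sobolev balls of Dalalyan and Kutoyants, of integer smoothness $k\ge2$, the reduction has exact order $T^{-k/(2k-1)}$, and our upper and lower constants both tend to $\kappa$ as $k\to\infty$. Estimators with a fixed kernel and a deterministic vanishing bandwidth miss this order by a power of $T$.

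*Key words and phrases:* ergodic diffusion, invariant density, second order minimax, uniform norm, Bessel process.

## 1 Introduction

**The model.** We observe on $[0,T]$ the stationary solution of
$$dX_t=S(X_t)\,dt+dW_t .$$
The trend belongs to the set $\Sigma_0$ of measurable functions such that
$$\operatorname{sgn}(x)S(x)\le-\gamma\quad(|x|>A),\qquad |S(x)|\le C_0(1+|x|)^\nu .$$
Here $0<\gamma<A$, $C_0>1$ and $\nu\ge1$, so that $\Sigma_0$ contains a uniform neighbourhood of $S_*(x)=-x$. We estimate the invariant density $f=f_S\propto\exp(2\int_0^xS)$, whose distribution function is $F$.

We write $f_*=\pi^{-1/2}e^{-x^2}$ for the density corresponding to $S_*$, $\|\cdot\|$ for the uniform norm on $\mathbb R$, $K_h=h^{-1}K(\cdot/h)$, and $\widehat K(\omega)=\int e^{i\omega u}K(u)\,du$.

**First order efficiency.** Let $L_t(x)$ be the local time of $X$ and $f_T^\circ=L_T/T$. The process $Z_T=\sqrt T(f_T^\circ-f)$ converges weakly to
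$$Z_S(x)=\int\psi_x(u)\sqrt{f(u)}\,dB(u),\qquad \psi_x(u)=2f(x)\frac{F(u)-1_{\{u>x\}}}{f(u)},$$
where $B$ is a two-sided Brownian motion (Kutoyants [12]). Negri [14] proved that $f_T^\circ$ is locally asymptotically minimax in the uniform norm. Aeckerle-Willems and Strauch [1] proved that kernel estimators are efficient in the same norm. These results concern the leading term $T^{-1/2}E\|Z_S\|$ of the risk.

**Second order minimax approach.** For the integrated squared error on a Sobolev ball, Dalalyan and Kutoyants [5] found that the best relative improvement on the first order risk has order $T^{-1/(2k-1)}$. They followed Golubev and Levit [9, 10], who treated smooth and analytic distribution functions under quadratic loss. We study the same question for the uniform norm.

Let $\tau$ be the almost surely unique point at which $|Z_S|$ is maximal, and put $\Gamma(S)=2E\sqrt{f_S(\tau)}$. This quantity is bounded away from zero and infinity on $\Sigma_0$. Define
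$$\mathcal R_T(\bar f,S)=\frac{E_S\|\bar f-f_S\|-T^{-1/2}E\|Z_S\|}{\Gamma(S)},\qquad \mathcal R_T^*(\Sigma)=\inf_{\bar f}\sup_{S\in\Sigma}\mathcal R_T(\bar f,S),$$
the infimum being over all estimators. By Lemma 5.2, $\mathcal R_T(f_T^\circ,S)=O(T^{-3/4})$ uniformly in $S$. The negative terms below are therefore also gains over the local time estimator.

Let $\mathcal B$ be the Euclidean norm of a two-sided three-dimensional Brownian motion vanishing at time $0$. Let $\mathcal K$ consist of the kernels whose transform is even, smooth, compactly supported and satisfies $1_{[-1,1]}\le\widehat K\le1$. Put
$$\kappa(K)=E\inf_{t\in\mathbb R}(K*\mathcal B)(t),\qquad \kappa=\sup_{K\in\mathcal K}\kappa(K).$$
We show that $0<\kappa\le4/\pi$, and that the supremum is approached as the support of $\widehat K$ shrinks to $[-1,1]$.

For the analytic balls defined below we prove
$$\lim_{T\to\infty}\sqrt{T\log T}\;\mathcal R_T^*(\Sigma^{\rm an}(\alpha,R))=-\kappa\sqrt{2\alpha}.\tag{1.1}$$
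For the Sobolev balls, we prove that for each $\varepsilon\in(0,\kappa)$ there is a constant $C_\varepsilon$, independent of $k$ and $R$, such that for large $T$
$$-(\kappa+\varepsilon)\Big(\frac{C_\varepsilon}R\Big)^{\frac1{4k-2}}\le T^{\frac k{2k-1}}\,\mathcal R_T^*(\Sigma(k,R))\le-(\kappa-\varepsilon)\Big(\frac1{C_\varepsilon R}\Big)^{\frac1{4k-2}}.\tag{1.2}$$
The relative improvement $T^{-1/(4k-2)}$ is the square root of the one for quadratic loss. Kernel estimators cannot attain it (Theorem 3.2). In particular, Pinsker's filter [15] with the bandwidth suited to quadratic loss is not even first order efficient uniformly on the ball.

**The methodology.** The lower bound uses a Gaussian prior on the trend and Anderson's inequality [2, 4]. The upper bound uses a kernel correction of limited size, in the spirit of Efron and Morris [8]. Both reduce to the shape of $Z_S$ near $\tau$. The Bessel limit at a Brownian maximum was used by Asmussen, Glynn and Pitman [3] to compute discretisation errors. Our Gaussian coupling, with local time as a clock, adapts an idea of Dalalyan and Reiß [6].

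**The parameter sets.** For an integer $k\ge2$ and $R>0$ we use the class of [5],
$$\Sigma(k,R)=\{S\in\Sigma_0:\ \|f_S^{(k)}-f_*^{(k)}\|_2^2\le R\}.$$
For $\alpha,R>0$, the class $\Sigma^{\rm an}(\alpha,R)$ consists of the $S\in\Sigma_0$ for which $f_S$ extends analytically to $|\operatorname{Im}z|<\alpha$ and
$$\sup_{|y|<\alpha}\int|f_S-f_*|^2(x+iy)\,dx\le R.$$

Section 2 is informal and is not used in the proofs. Sections 3 and 4 give the lower and upper bounds, using lemmas proved in Section 5. The letters $c,C$ denote positive constants independent of $T$ and $S$.

## 2 Heuristical explanation

Locally, $Z_S$ is a Brownian motion with variance $4f(x)$ per unit length. Near its extreme point it has a cusp:
$$|Z_S(\tau+ht)|\approx\|Z_S\|-2\sqrt{f(\tau)h}\;\mathcal B(t).$$
Smoothing at scale $h$ lowers the integrated variance by an amount of order $h$. It lowers the cusp by much more, namely by $\kappa(K)\Gamma(S)\sqrt h$ on average.

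One can smooth until the typical bias reaches the size $\sqrt{h/T}$ of the removed noise. This happens at $h\approx2\alpha/\log T$ for analytic densities and at $h\approx(RT)^{-1/(2k-1)}$ on Sobolev balls.

A Sobolev ball, however, also contains spikes of width $h$ and height of order $h^{k-1/2}\asymp T^{-1/2}$. A kernel estimator flattens such a spike and loses at first order. We therefore bound the correction to $f_T^\circ$ by a multiple of $\sqrt{h/T}$.

## 3 Lower bound

**Theorem 3.1.** *(i) For all $\alpha,R>0$,*
$$\liminf_{T\to\infty}\sqrt{T\log T}\;\mathcal R_T^*(\Sigma^{\rm an}(\alpha,R))\ge-\kappa\sqrt{2\alpha}.$$
*(ii) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all integers $k\ge2$ and all $R>0$,*
$$\liminf_{T\to\infty}T^{\frac k{2k-1}}\,\mathcal R_T^*(\Sigma(k,R))\ge-(\kappa+\varepsilon)(C_\varepsilon/R)^{\frac1{4k-2}}.$$

**Proof.** Take $K_0\in\mathcal K$ with $\widehat K_0$ supported in $[-1-\varepsilon,1+\varepsilon]$, and set
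$$\widehat K(\omega)=\widehat K_0((1+\varepsilon)\omega)\,e^{-\theta\omega^2}.$$
Since $\kappa(K)=\inf_LE\min_{|t|\le L}K*\mathcal B(t)$, the functional $\kappa(\cdot)$ is upper semicontinuous on Schwartz kernels. Brownian scaling gives
$$\limsup_{\theta\to0}\kappa(K)\le\sqrt{1+\varepsilon}\,\kappa(K_0)<\kappa+\varepsilon.\tag{3.1}$$
Fix $\theta\in(0,1/2]$ with $\kappa(K)\le\kappa+\varepsilon$. Then $\widehat K$ is supported in $[-1,1]$, and $1-\widehat K^2\ge\theta\omega^2$ there. Put
$$h=\frac{2\alpha(1+\varepsilon)}{\log T}\ \text{ in case (i)},\qquad h=\Big(\frac{64}{\theta RT}\Big)^{\frac1{2k-1}}\ \text{ in case (ii)}.$$
In case (ii) we also set $\alpha=1$. In both cases $T^{-1/2}\le Ch^{3/2}$, and it suffices to prove
$$\mathcal R_T^*\ge-(\kappa(K)+o(1))\sqrt{h/T}.\tag{3.2}$$

*Step 1: the prior.* Let $\eta=h^{11/20}$, so that $\eta=o(\sqrt h)$. Define $\ell>0$ by $e^{-\ell^2/2}=\eta$, and note that $e^{C\ell}=h^{-o(1)}$. Put
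$$\chi(z)=\sqrt{\ell/\pi}\int_{-\ell}^{\ell}e^{-\ell(z-u)^2}du,\qquad \rho=\chi/\sqrt{f_*}.$$
Both functions are entire. We have $0<\chi(x)\le e^{-\ell(|x|-\ell)_+^2}$ and $|\chi(x+iy)|\le e^{\ell y^2}\chi(x)$. Hence
$$|\rho(x+iy)|\le\eta^{-1}e^{C\ell-|x|},\qquad |y|\le\alpha.\tag{3.3}$$
Let $w$ be a centred stationary Gaussian process with covariance $(2\pi)^{-1}\int e^{i\omega x}p(\omega)\,d\omega$, where
$$p(\omega)=\frac{\widehat K^2(h\omega)}{1+\eta-\widehat K^2(h\omega)}\le\frac{1_{\{|h\omega|\le1\}}}{\eta+\theta h^2\omega^2}.$$
Its law $\Pi$ is the prior, and we set
$$q(x)=2T^{-1/2}\int_0^x\rho w,\qquad S_w=S_*+q'/2,\qquad f_w\propto f_*e^{q}.$$

*Step 2: concentration on the parameter set.* We construct a set $\Theta$ with $\Pi(\Theta^c)\le Ch^2$ on which $S_w$ lies in the parameter set and
$$\|q\|\le\eta/\log T.\tag{3.4}$$

Since $p\le1/\eta$, Anderson's inequality compares $q$ with $2(T\eta)^{-1/2}\int_0^x\rho\,dB$. By (3.3), the bound (3.4) fails with probability at most $C\exp(-T\eta^5e^{-C\ell}/\log^2T)=o(h^2)$.

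The process $w$ is entire, and $E|w(x+iy)|^2\le\sigma^2e^{2|y|/h}$ with $\sigma^2=Ch^{-1}\eta^{-1/2}$. Apply Markov's inequality to the integral of $|e^{-|x|-|y|/h}w(x+iy)|^{400}$ over $|y|\le\alpha+1$, and then the mean value inequality on discs of radius $h$. With probability at least $1-h^2$,
$$|w(x+iy)|\le C\sigma h^{-0.01}e^{|x|+|y|/h},\qquad |y|\le\alpha.\tag{3.5}$$

In case (i), (3.3) and (3.5) give $|q'|\le T^{-1/2}e^{\alpha/h}h^{-C}\to0$ in the strip. By (3.4), also $q\to0$ uniformly there. Thus $S_w\in\Sigma^{\rm an}(\alpha,R)$ for large $T$.

In case (ii), Cauchy's estimates show that $q',\dots,q^{(k-1)}$ and $q^{(k)}-2T^{-1/2}\rho w^{(k-1)}$ are bounded on $\mathbb R$ by $h^{0.99}\eta^{-5/4}e^{C\ell}\to0$. Hence $S_w\in\Sigma_0$, and differentiation of $f_*e^q$ gives
$$\|f_w^{(k)}-f_*^{(k)}\|_2\le(1+o(1))\|v\|_2+o(1),\qquad v=2T^{-1/2}\chi\sqrt{f_*}\,w^{(k-1)}.$$
The bound on $p$ yields
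$$E\|v\|_2^2\le\frac{4h^{1-2k}}{\pi\theta T}\le\frac R{16},\qquad \sup_{\|g\|_2=1}E\Big(\int gv\Big)^2\le\frac{4h^{2-2k}}{\theta T}\le Ch.$$
By Gaussian concentration, $\|v\|_2\le\sqrt R/2$ except with probability $e^{-c/h}$. This completes the construction of $\Theta$.

*Step 3: the posterior.* Let $Q_w$ be the law of the diffusion with trend $S_w$ and initial density $f_*$. Write $\mathbb E$ for expectation under $\Pi(dw)Q_w(dX)$. For $w\in\Theta$, the stationary law has density $1+O(\eta)$ with respect to $Q_w$.

The function $g=\rho w$ is a Gaussian element of $C_0^1(\mathbb R)$, and
$$\log\frac{dQ_w}{dQ_0}=T^{-1/2}\int_0^Tg(X_t)(dX_t+X_t\,dt)-\frac12\int g^2f_T^\circ .$$
By Itô's formula, the first term is a continuous linear functional of $g$ for each path. The posterior of $w$ is therefore Gaussian, with some mean $\mu$ and with squared Cameron–Martin norm
$$\frac1{2\pi}\int\frac{|\widehat w|^2}p+\int w^2\rho^2f_T^\circ\ \le\ \frac{(1+\Xi)(1+\eta)}{2\pi}\int\frac{|\widehat w(\omega)|^2}{\widehat K^2(h\omega)}\,d\omega .$$
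Here $\Xi=\sup_x(\rho^2f_T^\circ-1)_+$. So the posterior covariance dominates that of the smoothed white noise $K_h*\dot B$, divided by $(1+\Xi)(1+\eta)$.

Since $\rho^2f_*^{1/5}\le\rho^{8/5}$, Lemma 5.2, applied for $w\in\Theta$, gives
$$\mathbb E(\Xi\wedge1)\le C\eta+T^{-1/2}\eta^{-8/5}e^{C\ell}+\Pi(\Theta^c)\le C\eta .$$
Let $\mathcal Av(x)=\int\psi_x\sqrt{f_*}\,v$, with $\psi_x$ computed at $S_*$, and put
$$N=\|\mathcal A(\chi(w-\mu))\|,\qquad N_0=\|\mathcal A(\chi\cdot K_h*\dot B)\|.$$
Apply Anderson's inequality conditionally on $X$, and use $EN_0^2\le C$ (Lemma 5.5). This gives
$$\mathbb E(N\wedge\eta^{-1})\ge(1-C\eta)E(N_0\wedge\eta^{-1})\ge EN_0-C\eta.\tag{3.6}$$

*Step 4: reflection.* Put $\tilde w=2\mu-w$. The pairs $(w,X)$ and $(\tilde w,X)$ have the same law. Thus every estimator satisfies
$$2\,\mathbb E\big[\|\bar f-f_w\|;\,w\in\Theta\big]\ge\mathbb E\big[\|f_w-f_{\tilde w}\|;\,w,\tilde w\in\Theta\big].$$
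For $w,\tilde w\in\Theta$, let $U=q_w-q_{\tilde w}$ and
$$y=f_*\Big(U-\int Uf_*\Big)=T^{-1/2}\mathcal A(\chi(w-\tilde w)).$$
Then $\|y\|=2T^{-1/2}N$. Also $|y|\le4f_*$, so $\|y\|_1\le2\sqrt{\log T}\,\|y\|+C/T$.

Along the segment from $\tilde w$ to $w$, the density $f$ has derivative $f\cdot(U-\int Uf)$. Identity (5.3) and (3.4) therefore give
$$\|f_w-f_{\tilde w}-y\|\le C\eta\|y\|+C/T.$$
Restricting (3.6) to $w,\tilde w\in\Theta$ costs at most $2\eta^{-1}\Pi(\Theta^c)\le C\eta$. Consequently,
$$\sqrt T\sup_{w\in\Theta}E_{S_w}\|\bar f-f_w\|\ge EN_0-C\eta .$$
By Lemma 5.3, $E\|Z_{S_w}-Z_{S_*}\|\le C\eta$ on $\Theta$. As $\tau$ is unique, this also gives $\Gamma(S_w)\to\Gamma(S_*)$ uniformly on $\Theta$. Lemma 5.5 now yields (3.2). $\square$

Kernel estimators obey a stronger lower bound.

**Theorem 3.2.** *Let $\int K=1$ and $\int|K(u)|(1+|u|^{1/2})\,du<\infty$, and let $h=h_T\to0$ be deterministic. For large $T$,*
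$$\sup_{S\in\Sigma(k,R)}\mathcal R_T(K_h*f_T^\circ,S)\ge-CT^{-\frac12-\frac3{12k-8}}.$$
*If $\liminf Th^{2k-1}>0$, the left side is at least $cT^{-1/2}$ for large $T$.*

For comparison, the order in (1.2) is $T^{-\frac12-\frac3{12k-6}}$.

**Proof.** Choose $\phi\in C_c^\infty$ with $\int\phi=0$ such that $m=K*\phi-\phi$ satisfies $m(0)=1$. Put $\beta=c_0\min(1,\sqrt{Th^{2k-1}})$. For a fixed large $n$ and $|x_0|\le n+1$, consider the densities
$$f^\pm=f_*\pm T^{-1/2}\beta\,\phi((\cdot-x_0)/h).$$
Their trends differ from $S_*$ by $O(h^{k-3/2})$. They belong to $\Sigma(k,R)$ if $c_0$ is small and $T$ is large.

Let $Z=Z_{S_*}$, $Y=K_h*Z$, $m_0=m((\cdot-x_0)/h)$ and $d=\sqrt T(K_h*f_*-f_*)$. By Lemmas 5.2 and 5.3, the two expected errors, multiplied by $\sqrt T$, equal $E\|Y+d\pm\beta m_0\|+O(T^{-1/4})$. By convexity and the symmetry of $Y$, the average of the two main terms is at least $E\|Y\|+ED(x_0)$, where
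$$D(x_0)=\tfrac12\big(\|Y+\beta m_0\|+\|Y-\beta m_0\|\big)-\|Y\|\ge0 .$$
Evaluating $Y$ at $\tau$ and using Lemma 5.4(b) gives $E\|Y\|\ge E\|Z\|-C\sqrt h$.

Suppose $\beta\ge h^{1/6}$. By Lemmas 5.1 and 5.4, if $c_1$ is small, the following hold together with probability at least $1/2$:
$$|\tau|\le n,\qquad \sup_{|x-\tau|\le c_1\beta^2}|Z(x)-Z(\tau)|\le\beta/8,\qquad \|Y-Z\|\le\beta/16.$$
On this event, $|Y(x_0)|\ge\|Y\|-\beta/4$ whenever $|x_0-\tau|\le c_1\beta^2$.

Fix a maximiser of $|Y|$. Since $m$ vanishes at infinity, $|m_0|\le1/4$ at that point, except for a set of $x_0$ of measure $O(h)=o(\beta^2)$. For the remaining $x_0$ we have $D(x_0)\ge\beta/4$. Integration over $x_0$ gives $\sup_{x_0}ED(x_0)\ge c\beta^3$. Thus
$$\sqrt T\sup_S\Gamma(S)\mathcal R_T(K_h*f_T^\circ,S)\ge c\beta^31_{\{\beta\ge h^{1/6}\}}-C\sqrt h-CT^{-1/4}.$$
This proves the second claim. The first two terms can have a negative sum only if $\beta^3\le C\sqrt h$, which forces $h\le CT^{-3/(6k-4)}$. Since $3/(12k-8)<1/4$, the first claim follows. $\square$

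## 4 Estimator

Write $[y]_a=\max(-a,\min(y,a))$. For $K\in\mathcal K$ and $M,h>0$, define
$$\tilde f_T=f_T^\circ+\big[K_h*f_T^\circ-f_T^\circ\big]_{M\sqrt{h/T}}\,.$$

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there are $K$, $M$ and $C_\varepsilon$, independent of $k$, $\alpha$ and $R$, such that*
$$\limsup_{T\to\infty}\sqrt{T/h}\,\sup_{S\in\Sigma}\mathcal R_T(\tilde f_T,S)\le-(\kappa-\varepsilon)$$
*in each of the following cases:*

*(i) $\Sigma=\Sigma^{\rm an}(\alpha,R)$ and $h=2\alpha(1-\varepsilon)/\log T$;*

*(ii) $\Sigma=\Sigma(k,R)$ and $h=(C_\varepsilon RT)^{-1/(2k-1)}$.*

Together with Theorem 3.1, this gives (1.1) and (1.2). Letting $\varepsilon=\varepsilon_T\to0$ slowly enough in (i) gives an estimator that attains the constant in (1.1).

**Proof.** For $y\ge0$ with $y(0)=0$, put
$$\Phi_{M,L}(y)=\inf_{|t|\le L}\{y+[K*y-y]_M\}(t)\in[-M,M].$$
The function in braces lies between $y$ and $K*y$. By Lemma 5.6, $\Phi_{M,\infty}(\mathcal B)$ has the integrable lower bound $\min(0,\inf K*\mathcal B)$, and almost surely it equals $\inf K*\mathcal B$ for all large $M$. By Fatou's lemma we can choose $K$ and then $M$ so that
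$$E\,\Phi_{M,L}(\sigma\mathcal B)\ge\sigma E\,\Phi_{M/\sigma,\infty}(\mathcal B)\ge\sigma(\kappa-\varepsilon/2)\tag{4.1}$$
for all $L$ and all $0<\sigma\le2\sup_{\Sigma_0}\|f_S\|^{1/2}$.

Let $Z=Z_S$ and $m=\sqrt{T/h}\,(K_h*f-f)$. By Lemma 5.2, and because $T^{-1/4}=o(\sqrt h)$,
$$\sqrt{T/h}\;\Gamma(S)\mathcal R_T(\tilde f_T,S)=-EG+o(1)$$
uniformly in $S$, where
$$G=h^{-1/2}\Big(\|Z\|-\big\|Z+[K_h*Z-Z+\sqrt h\,m]_{M\sqrt h}\big\|\Big)\in[-M,M].$$

We use the process $\mathcal B_h$ and the event $\mathcal E_L$ of Lemma 5.4. On $\mathcal E_L$, the last norm is attained within distance $Lh$ of $\tau$, and with the sign of $Z(\tau)$. Writing $m_L(x)=\sup_{|t|\le L}|m(x+ht)|$, we obtain
$$EG\ge E\,\Phi_{M,L}(\mathcal B_h)-2MP(\mathcal E_L^c)-E\min(2M,m_L(\tau)).\tag{4.2}$$
By Lemma 5.4(c), fix $L\ge1$ so that $2MP(\mathcal E_L^c)\le\varepsilon\Gamma(S)/4$ for all $S\in\Sigma_0$ and large $T$.

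On an interval $I$ we have $\sup_Im^2\le2|I|^{-1}\int_Im^2+2|I|\int_Im'^2$. Since $\widehat m$ vanishes on $[-1/h,1/h]$, this implies
$$\int m_L^2\le10L^2h^2\|m'\|_2^2\le\frac{10L^2Th}{2\pi}\int_{|\omega|>1/h}\omega^2|\widehat f(\omega)|^2\,d\omega .$$
In case (ii) the right side is at most $20L^2/C_\varepsilon+o(1)$. In case (i) it tends to zero, because $\int e^{2\alpha|\omega|}|\widehat f|^2\le C$ by the Paley–Wiener theorem. By Chebyshev's inequality and Lemma 5.4(a), we can therefore choose $C_\varepsilon$, independently of $k$ and $R$, so that the last expectation in (4.2) is at most $\varepsilon\Gamma(S)/4$ for large $T$.

Finally, take any $T_j\to\infty$ and $S_j\in\Sigma$. The norms $\|f_{S_j}''\|_2$ are bounded, so the trends $S_j=f_{S_j}'/(2f_{S_j})$ are locally bounded and locally equicontinuous. Along a subsequence they converge locally uniformly to some $S\in\Sigma_0$. Along that subsequence, Lemma 5.4(d) and (4.1) give $\Gamma(S_j)\to\Gamma(S)$ and
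$$\liminf_j E\,\Phi_{M,L}(\mathcal B_{h_j})\ge(\kappa-\varepsilon/2)\Gamma(S).$$
Substitution in (4.2) proves the theorem. $\square$

**Remark 4.2.** Compare Theorem 4.1(i) with (3.1) and (3.2). For every $K_0\in\mathcal K$ whose transform is supported in $[-1-\varepsilon,1+\varepsilon]$, we get
$$\kappa(K_0)\le\kappa\le(1+\varepsilon)\kappa(K_0).$$
A single kernel thus determines $\kappa$ to any prescribed relative accuracy.

**Remark 4.3.** For fixed $k$ we do not determine the exact constant in (1.2), nor prove that a limit exists. We also do not claim that the exponent in Theorem 3.2 is attained.

## 5 Proofs of technical lemmas

Uniformly on $\Sigma_0$, we have $e^{-C(1+|x|)^{\nu+1}}\le f(x)\le Ce^{-2\gamma|x|}$, and $f(y)\le Cf(u)$ for $u$ between $0$ and $y$. Moreover,
$$|\psi_x(u)|\le C\min\{1,f(x)/f(u)\}.\tag{5.1}$$
The second bound is immediate. For the first, suppose $u>x$. If $u\ge-A$, then $1-F(u)\le Cf(u)$. If $u<-A$, then $f(x)\le f(u)$. The case $u\le x$ is symmetric.

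**Lemma 5.1.** *Let $0<b\le1$ and $0\le a<b/2$. Let $\Delta$ be a linear random functional on bounded functions with $(E\Delta(g)^4)^{1/2}\le\delta^2\int g^2f^b$. Then $x\mapsto\Delta(\psi_x)/f(x)^a$ has a continuous version whose uniform norm and $1/5$-Hölder seminorm have $L^4$ norms at most $C\delta$.*

**Proof.** Put $g_x=\psi_x/f(x)^a$. For $x<y$,
$$g_y-g_x=2f^{-a}1_{(x,y]}+2(1-a)\int_x^yS(z)g_z\,dz.$$
For $a<a'<b/2$, (5.1) gives
$$\int g_z^2f^b\le Cf(z)^{2(a'-a)}\int f^{b-2a'}\le Ce^{-c|z|}.$$
Hence $\int(g_y-g_x)^2f^b\le C|y-x|e^{-c|n|}$ for $x,y\in[n,n+1]$. Apply Kolmogorov's criterion on each such interval and sum over $n$. $\square$

**Lemma 5.2.** *For $S\in\Sigma_0$ and $T\ge1$, the process $Z_S$ can be constructed on an extension of the probability space so that*
$$E\|(Z_T-Z_S)/f^{1/5}\|\le CT^{-1/4}.$$
*In particular, $E\|Z_T/f^{1/5}\|\le C$.*

**Proof.** Let $J(g)=T^{-1/2}\int_0^Tg(X_t)\,dW_t$. The Itô–Tanaka formula gives
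$$Z_T(x)=J(\psi_x)-T^{-1/2}\int_{X_0}^{X_T}\psi_x(u)\,du.\tag{5.2}$$
By (5.1), $|\int_0^y\psi_x|\le C|y|(f(x)/f(y))^a$ for $0\le a\le1$. Taking $a=1/5$ shows that the last term of (5.2) contributes $O(T^{-1/2})$ to the asserted bound. Taking $a=9/20$, here and in (5.1), shows that $(EZ_T(x)^2)^{1/2}\le Cf(x)^{9/20}$.

With an independent Brownian motion $B'$, define
$$J_0(g)=T^{-1/2}\int_0^Tg(X_t)1_{\{L_t(X_t)\le Tf(X_t)\}}\,dW_t+\int g\sqrt{(f-f_T^\circ)_+}\,dB'.$$
By the extended occupation formula [16, Ch. VI], the first term has bracket $\int g^2(f\wedge f_T^\circ)$, which is bounded. Given $X$, the second term is Gaussian with variance $\int g^2(f-f_T^\circ)_+$. These two quantities add up to $\int g^2f$, so the exponential martingale gives $Ee^{iJ_0(g)}=\exp(-\frac12\int g^2f)$. Thus $x\mapsto J_0(\psi_x)$ has the law of $Z_S$.

For $\Delta=J-J_0$, the Burkholder and Minkowski inequalities give
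$$(E\Delta(g)^4)^{1/2}\le C\Big(E\Big(\int g^2|f_T^\circ-f|\Big)^2\Big)^{1/2}\le CT^{-1/2}\int g^2f^{9/20}.$$
Apply Lemma 5.1 to $\Delta$ and to $J_0$. $\square$

**Lemma 5.3.** *If $S\in\Sigma_0$ and $\|f_S/f_*-1\|\le\delta\le1/2$, then $E\|Z_S-Z_{S_*}\|\le C\delta$ when both processes are built from the same $B$.*

**Proof.** For a function $U$, put $y=f_*(U-\int Uf_*)$ and $r=f/f_*$. Since $\int y=0$,
$$f\cdot\Big(U-\int Uf\Big)-y=(r-1)y-f\int(r-1)y.\tag{5.3}$$
Take $U(x)=2\int_0^xf^{-1/2}\,dB$. The first term in (5.3) is then $Z_S$, and $y(x)=\int\psi_x\sqrt{f_*}\,r^{-1/2}\,dB$ with $\psi_x$ computed at $S_*$. Lemma 5.1 gives $E(\|y\|+\|y\|_1)\le C$ and $E\|y-Z_{S_*}\|\le C\delta$. $\square$

**Lemma 5.4.** *For $S\in\Sigma_0$ and $Z=Z_S$, the maximiser $\tau$ of $|Z|$ is almost surely unique. Let $s=\operatorname{sgn}Z(\tau)$ and*
$$\mathcal B_h(t)=h^{-1/2}\big(\|Z\|-sZ(\tau+ht)\big).$$

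*(a) $P(|\tau|>n)\le Ce^{-cn}$, and hence $c\le\Gamma(S)\le C$. Also, $\sup_{\Sigma_0}P(\tau\in D)\to0$ as the Lebesgue measure of $D$ tends to zero.*

*(b) $E\sup_{|x-\tau|\le\delta}|Z(x)-Z(\tau)|^{3/2}\le C\delta^{3/4}$ for all $\delta>0$.*

*(c) Fix $M$. Let $\mathcal E_L$ be the event that both $\sup_{|x-\tau|>Lh}sZ(x)$ and $\sup_x(-sZ(x))$ are less than $\|Z\|-2M\sqrt h$. Then*
$$\lim_{L\to\infty}\limsup_{h\to0}\sup_{\Sigma_0}P(\mathcal E_L^c)=0.$$

*(d) Let continuous $S_j\in\Sigma_0$ converge locally uniformly to $S$, and let $h_j\to0$. Then $(\tau,\mathcal B_{h_j})$, computed at $S_j$, converges in law to $(\tau,2\sqrt{f_S(\tau)}\,\mathcal B)$, computed at $S$, with $\mathcal B$ independent of $\tau$. The path norm is $\sup_t|y(t)|/(1+|t|)$.*

**Proof.** *Localisation.* Write $Z=fV$ and $V=V_--V_+$, where
$$V_-(x)=\int_{-\infty}^x\frac{2F}{\sqrt f}\,dB,\qquad V_+(x)=\int_x^\infty a\,dB,\qquad a=\frac{2(1-F)}{\sqrt f}.$$
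Put $v(x)=\int_x^\infty a^2$. The variance of $Z(0)$ is bounded below, and $E\sup_{|x|>n}|Z(x)|\le Ce^{-cn}$ by Lemma 5.1. Therefore
$$P\Big(\sup_{|x|>n}|Z(x)|\ge|Z(0)|/2\Big)\le Ce^{-cn}.\tag{5.4}$$
On $[-n,n]$, the process $Z$ is the sum of $-V_+(n)f$ and an independent process. Conditioning on the latter gives
$$P\Big(\big|\max_{[-n,n]}Z+\min_{[-n,n]}Z\big|\le u\Big)\le C_nu.\tag{5.5}$$

*Comparison with Wiener measure.* Enlarge the filtration of the increments of $B$ by $V_+(x)$. The Brownian bridge decomposition, applied to $\int a\,dB$, shows that $d\tilde B=dB-(aV_+/v)\,dx$ defines a Brownian motion in the enlarged filtration. Hence
$$dZ=2\sqrt f\,(d\tilde B+\zeta\,dx),\qquad \zeta=SZ/\sqrt f+aV_+/v.\tag{5.6}$$
By (5.1),
$$EZ(x)^2\le C\int\min(f(x),f(u))\,du\le Cf(x)(1+|\log f(x)|).$$
Also, $E\int_{-n}^n(aV_+/v)^2=\log(v(-n)/v(n))\le Cn^{\nu+1}$. Thus $E\int_{-n}^n\zeta^2\le Cn^{3\nu+2}$.

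Put $Y(t)=Z(F^{-1}(t))/2$. The relative entropy of a Brownian motion with adapted drift, with respect to Wiener measure, is at most half the expected energy of the drift [13]. So the increments of $Y$ on $F([-n,n])$ have relative entropy at most $H_n=Cn^{3\nu+2}$. For any functional $\Psi$ of these increments,
$$E\Psi\le H_n+\log E_{\rm Wiener}\,e^\Psi.\tag{5.7}$$
In particular, for fixed $n$, events of small Wiener measure have small probability, uniformly on $\Sigma_0$.

*Brownian facts.* The maximiser $\vartheta$ of a Brownian motion $W$ on an interval is unique and has the arcsine law. Given $\vartheta$, the paths $W(\vartheta)-W(\vartheta\pm t)$ are independent meanders [7]. A meander of length $r$ has density $\sqrt{\pi r/2}/\mathcal B(r)$ with respect to $\mathcal B|_{[0,r]}$ [11]. The $L^2$ norm of this density is finite and independent of $r$.

By the Cauchy–Schwarz inequality, the rescaled path $y_\delta(t)=\delta^{-1/2}(W(\vartheta)-W(\vartheta+\delta t))$ therefore has two properties on its domain, uniformly in $\delta$:

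- $\sup_{|t|\le1}y_\delta(t)$ has sub-Gaussian tails;
- $\inf_{|t|>L}y_\delta(t)\to\infty$ in probability as $L\to\infty$.

*Proof of uniqueness and of (a)–(c).* We apply these facts to $Y$ and $-Y$, using $c_n\le f\le C$ on $[-n,n]$. Uniqueness, (a) and (c) follow from (5.4), (5.5) and (5.7).

Let $O_\delta$ denote the oscillation in (b). For $\delta\le1$, (5.7) and the sub-Gaussian bound give $E[O_\delta^2;|\tau|\le n-1]\le CH_n\delta$. By Hölder's inequality,
$$EO_\delta^{3/2}\le\sum_{n\ge2}(CH_n\delta)^{3/4}P(|\tau|\ge n-2)^{1/4}\le C\delta^{3/4}.$$
For $\delta>1$, use $O_\delta\le2\|Z\|$.

*Proof of (d).* By (a), it suffices to treat the maximiser of $|Y|$ on $[e,1-e]$ for fixed small $e>0$. The process $I=V_++(1-F)V$ satisfies $dI=-Z\,dx$. Let $I_0=I(F^{-1}(e))$. By (5.6), $Y$ has unit diffusion coefficient and a drift of the form
$$c_1(t)Y(t)+c_2(t)\Big(I_0+\int_e^tc_3Y\Big).$$
As $S_j\to S$, the deterministic coefficients $c_i$ converge uniformly. The Gaussian law of $(Y(e),I_0)$ also converges, and its limit is nondegenerate because $V_-(x)$ and $V_+(x)$ are independent. By Girsanov's theorem and Pinsker's inequality, the law of $Y|_{[e,1-e]}$ converges in total variation.

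Under the limit law, restricted to either value of the sign, the maximiser and the two paths issuing from it have a density with respect to the product of the arcsine law and the law of $\mathcal B$. The scalings $\mathcal B\mapsto\delta^{-1/2}\mathcal B(\delta\,\cdot)$ preserve the latter law, and they are mixing by Blumenthal's zero–one law. So the rescaled path converges locally uniformly in law to a copy of $\mathcal B$ independent of the maximiser.

The time change $F(\tau+ht)-F(\tau)\sim f(\tau)ht$ and the relation $Z=2Y\circ F$ produce the factor $2\sqrt{f(\tau)}$. Finally, summing (b) over dyadic scales gives $E\sup_{|t|\ge L}\mathcal B_h(t)/|t|\le CL^{-1/2}$. This yields convergence in the weighted norm. $\square$

**Lemma 5.5.** *In the notation of the proof of Theorem 3.1, $EN_0^2\le C$ and*
$$EN_0\ge E\|Z_{S_*}\|-\big(\kappa(K)\Gamma(S_*)+o(1)\big)\sqrt h.$$

**Proof.** Write $Z=Z_{S_*}$. Since $|\widehat K|\le1$, the variance of $\int g\cdot(K_h*\dot B)$ is at most $\int g^2$. Lemma 5.1 gives the first claim.

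From $1-\chi(x)\le2e^{-\ell(\ell-|x|)_+^2}$ we get
$$\|(1-\chi)f_*^{19/40}\|\le\eta^{19/20}e^{C\ell}=o(\sqrt h).$$
By Lemma 5.1 with $b=1/20$, replacing $\chi$ by $1$ changes $EN_0$ by $o(\sqrt h)$.

Let $a(x,u)=\psi_x(u)\sqrt{f_*(u)}$. This function is smooth along lines parallel to the diagonal, with directional derivative
$$\dot a(x,u)=(2S_*(x)-S_*(u))\,a(x,u)+2f_*(x)\sqrt{f_*(u)}.$$
By Lemma 5.1, $E\sup_x|\int\dot a(x,u)\,dB(u)|<\infty$. Moreover,
$$\mathcal A(K_h*\dot B)(x)-K_h*Z(x)=\int K(t)\int_0^{ht}\!\int\dot a(x-ht+r,u+r)\,dB(u)\,dr\,dt .$$
White noise is shift invariant, so the expected uniform norm of this difference is $O(h)$. Thus $EN_0=E\|K_h*Z\|+o(\sqrt h)$.

For every $L$,
$$\|K_h*Z\|\ge\|Z\|-\sqrt h\min_{|t|\le L}K*\mathcal B_h(t).$$
The minimum is bounded in $L^{3/2}$ by Lemma 5.4(b). By Lemma 5.4(d), its expectation tends to $\Gamma(S_*)E\min_{|t|\le L}K*\mathcal B(t)$. Let $L\to\infty$. $\square$

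**Lemma 5.6.** *If $K$ is a Schwartz function with $\int K=1$, then $\inf K*\mathcal B$ is integrable, and $K*\mathcal B(t)\to\infty$ almost surely as $|t|\to\infty$. Moreover, $0<\kappa\le4/\pi$.*

**Proof.** Write $\mathcal B=|\mathbf W|$. On $[n,n+1]$ we have $K*\mathcal B\ge\mathcal B(n)-O_n$, where
$$O_n=\sup_{t\in[n,n+1]}\int|K(t-u)|\,|\mathbf W(u)-\mathbf W(n)|\,du.$$
The $O_n$ are identically distributed and have all moments. For each $a\ge0$,
$$E(a+O_n-\mathcal B(n))_+\le|n|^{0.1}P\big(\mathcal B(n)\le|n|^{0.1}\big)+O(n^{-2})=O(|n|^{-1.1}).$$
Summation over $n$, together with $\inf K*\mathcal B\le K*\mathcal B(0)$, proves the first two claims.

Now let $K\in\mathcal K$. We have $E\mathcal B(u)=\sqrt{8|u|/\pi}$ and $\sqrt{2\pi|u|}=\int_0^\infty(1-\cos\omega u)\,\omega^{-3/2}d\omega$. Therefore
$$E\,K*\mathcal B(0)=\frac2\pi\int_1^\infty(1-\widehat K(\omega))\,\omega^{-3/2}\,d\omega\in(0,4/\pi].$$
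This gives $\kappa\le4/\pi$. It also allows us to fix $\delta>0$ with $c_1=E\min_{|u|\le\delta}K*\mathcal B(u)>0$.

Fix $\Lambda>0$ and put $t=\Lambda\sqrt h$. For small $h$, the kernel $K^\sharp=(1-t)K_h+tK$ belongs to $\mathcal K$. Consider
$$\xi_h=t^{-1}\big(\inf K^\sharp*\mathcal B-(1-t)\inf K_h*\mathcal B\big)\ge\inf K*\mathcal B .$$
By scaling and the first part of the lemma,
$$t^{-1}\Big(\inf_{|u|>\delta}K_h*\mathcal B(u)-\inf K_h*\mathcal B\Big)\to\infty$$
in probability as $h\to0$. Hence $\xi_h\ge\min_{|u|\le\delta}K*\mathcal B(u)$ with probability tending to one. Since $\kappa(K_h)=\sqrt h\,\kappa(K)$, Fatou's lemma gives
$$\liminf_{h\to0}\kappa(K^\sharp)/t\ge c_1-|\kappa(K)|/\Lambda .$$
The right side is positive for large $\Lambda$, so $\kappa>0$. $\square$
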